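# Approximate strong duality for constrained robust sums of nonnegative convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The $\mathcal H$-partial robust sum of functions $f_i$, $i\in I$, is the supremum of the finite sums $\sum_{i\in J}f_i$ over $J\in\mathcal H$. Dinh, Goberna, Long and Volle proved that, for closed convex data, stable strong duality for its constrained minimization amounts to the closedness and convexity of a qualifying set. We extend their theorem to $\theta$-strong duality, in which the robust sum is multiplied by $\theta\in(0,1]$ on the primal side. For nonnegative closed convex functions of $n$ variables, convexity of the qualifying set can be deleted from the criterion, for all data, exactly when $\theta$ does not exceed a threshold $\theta_n(\mathcal H)$. Our main result estimates this threshold for every family $\mathcal H$:
$$\eta\le 1-\theta_n(\mathcal H)\le c\,n^9\,\eta\log(e/\eta).$$
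Here $c$ is an absolute constant, and $\eta$ measures the nonconvexity of the Pareto fronts of two additive criteria on $\mathcal H$. We also treat normalized nonnegative Lipschitz convex data on a Banach space, with a bounded feasible set and a closed constraint cone. There, a small $\eta$ forces a uniformly small duality gap if and only if the space is reflexive and B-convex.

**Keywords** Partial robust sums · Stable strong duality · Duality gap estimates · Multicriteria rounding · B-convex spaces

**Mathematics Subject Classification** 90C46 · 49N15 · 90C27 · 46B07

## 1 Introduction

In [6], Dinh, Goberna, Long and Volle studied the problems
$$(\mathrm{RP}_{x^*})\qquad \inf_{x\in A}\{f(x)-\langle x^*,x\rangle\},\qquad f:=\sup_{J\in\mathcal H}\sum_{i\in J}f_i,\quad A:=\{x\in X:G(x)\in-S\}.$$
Here $X$ is a locally convex space, $S$ is a convex cone, and $\mathcal H$ is a family of nonempty finite subsets of $I$. Their dual problem $(\mathrm{RD}_{x^*})$ selects one set $J\in\mathcal H$ together with Fenchel and Lagrange multipliers. For closed convex data, their main theorem [6, Theorem 2] says that strong duality holds at every $x^*\in\mathcal V$ if and only if a qualifying set $\mathcal Q$ is $w^*$-closed and convex regarding $\mathcal V\times\mathbb R$.

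The two requirements are of different kinds. Closedness is a regularity property, whereas convexity fails in very simple problems. Let $\mathcal H_m$ be the family of $m$-element subsets of $I$. The location problem given by $I=\{1,2\}$, $\mathcal H_1$, $f_1(x)=|x|$ and $f_2(x)=|x-1|$ has a closed qualifying set, primal value $1/2$ and dual value $0$. For nonnegative functions, $\mathcal Q$ is convex when $\mathcal H$ is directed by inclusion [6, Remark 4]. When the criterion fails, the theorem gives no lower bound on the dual value.

This paper determines how much duality follows from closedness alone. We say that $\theta$-strong duality holds at $x^*$ if some dual point has value at least $\inf_A(\theta f-x^*)$. The case $\theta=1$ is strong duality. The results are the following.

- Theorem 1 characterizes stable $\theta$-strong duality and contains [6, Theorem 2] as the case $\theta=1$. For nonnegative closed convex data in $n$ variables and $\theta\le\theta_n(\mathcal H)$, the criterion is a pure closedness condition. Theorem 2 shows that this threshold is optimal for every $\mathcal H$ and $n$.
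- Theorem 3, the main result, bounds $1-\theta_n(\mathcal H)$ on both sides, for every $\mathcal H$, by a dimension-free combinatorial constant $\eta(\mathcal H)$. For fixed $n$ the two bounds differ by a logarithmic factor.
- Theorem 4 identifies the Banach spaces in which $\eta(\mathcal H)$ still controls the additive gap, for normalized nonnegative Lipschitz convex data.

The nearest earlier works, besides [6], are [8, 9] on unconstrained robust sums and [7] on general uncertain problems. They characterize the absence of a gap. The papers [12, 14] deal with exact duality for infinite sums. Gap estimates go back to Aubin and Ekeland [1], who treat a fixed finite sum of nonconvex functions. In our setting the functions are convex, and the gap comes from the choice of $J$.

On the combinatorial side, rounding under several linear criteria is known for matroids, matchings and matroid intersections [3, 4, 10], by arguments that use the structure of those families. We know of no earlier result that passes from two criteria to any number of them for an arbitrary family. Our proof borrows the scheme of repeated partial rounding from discrepancy theory [2]. Rounding by small exchanges also appears in [4].

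Section 2 fixes the notation and defines the two constants. Section 3 contains the duality theorems, and Section 4 estimates the threshold. Section 5 deals with Banach spaces. Section 6 applies the estimate to intersections of two matroids.

## 2 Preliminaries

### 2.1 Basic notations

Let $X$ and $Z$ be locally convex Hausdorff spaces. The dual $X^*$ carries the $w^*$-topology. We write $\Gamma(X)$ for the proper lower semicontinuous convex functions, $g^*$ for the conjugate of $g$, and $\delta_A$ for the indicator function of $A$. A set $C$ is *closed regarding* $B$ if $B\cap\overline C=B\cap C$.

Let $S\subset Z$ be a nonempty convex cone with dual cone $S^+$, and let $G:X\to Z\cup\{+\infty_Z\}$. For $\lambda\in S^+$, the function $\lambda G$ equals $\langle\lambda,G(\cdot)\rangle$ on $\operatorname{dom}G$ and $+\infty$ elsewhere. We always assume that $\mathcal H\neq\emptyset$, that the $f_i$ are proper, and that $h:=f+\delta_A$ has nonempty domain. By *closed convex data* we mean:

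**(H)** $(f_i)_{i\in I}\subset\Gamma(X)$, and $\{(x,z):z\in G(x)+S\}$ is closed and convex.

For a finite set $E$, $J\subset E$ and $\mu\in\mathbb R^E$, we put $\mu(J):=\sum_{i\in J}\mu_i$. The incidence vector of $J$ is $\mathbf 1_J$.

### 2.2 The dual problem and the qualifying set

The dual problem of [6] is
$$(\mathrm{RD}_{x^*})\qquad \sup_{J\in\mathcal H,\ \lambda\in S^+,\ (x_i^*)\in(X^*)^J}\ -\sum_{i\in J}f_i^*(x_i^*)-(\lambda G)^*\Big(x^*-\sum_{i\in J}x_i^*\Big).$$
We call $(J,\lambda,(x_i^*))$ a *dual point*. The Fenchel inequality gives
$$\sup(\mathrm{RD}_{x^*})\le\sup_{J\in\mathcal H}\inf_{A}\Big(\sum_{i\in J}f_i-x^*\Big)\le\inf(\mathrm{RP}_{x^*}).\tag{1}$$
The constraint cone and the qualifying set are
$$\mathcal N:=\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda G)^*,\qquad \mathcal Q:=\bigcup_{J\in\mathcal H}\sum_{i\in J}\operatorname{epi}f_i^*+\mathcal N .$$
For $r\in\mathbb R$, the definitions give
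$$(x^*,-r)\in\mathcal Q\iff\text{some dual point of }(\mathrm{RD}_{x^*})\text{ has value at least }r.\tag{2}$$
By [6, Properties 1 and 2, Proposition 3], $\mathcal N$ is a convex cone and, under (H),
$$\operatorname{epi}\delta_A^*=\overline{\mathcal N},\qquad \operatorname{epi}h^*=\overline{\operatorname{co}}\,\mathcal Q.\tag{3}$$

For $\theta\in(0,1]$, set $v_\theta(x^*):=\inf_A(\theta f-x^*)=-\theta h^*(x^*/\theta)$. Then *$\theta$-strong duality* holds at $x^*$ if some dual point has value at least $v_\theta(x^*)$. By (1), for $\theta=1$ this means $\inf(\mathrm{RP}_{x^*})=\max(\mathrm{RD}_{x^*})$.

### 2.3 Two constants of a family

Let $\mathcal K$ consist of all subsets of members of $\mathcal H$, including $\emptyset$. For finite $E\subset I$, put
$$\mathcal K_E:=\{J\in\mathcal K:J\subset E\},\quad C_E:=\{u\in[0,1]^E:\operatorname{supp}u\in\mathcal K\},\quad P_E:=\operatorname{co}\{\mathbf 1_J:J\in\mathcal K_E\}.$$

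**Definition 1** For $n\ge1$, the *threshold* $\theta_n(\mathcal H)$ is the largest $\theta\in[0,1]$ such that, for all finite $E\subset I$, $w\in P_E$ and $(a_i)_{i\in E}\subset\mathbb R^{n+1}$,
$$\sum_{i\in E}u_ia_i=\theta\sum_{i\in E}w_ia_i\quad\text{for some }u\in C_E.\tag{4}$$

Each $C_E$ is compact and star-shaped about $0$, so the numbers $\theta$ with this property form the interval $[0,\theta_n(\mathcal H)]$. The threshold is nonincreasing in $n$.

**Definition 2** The *bicriteria defect* $\eta(\mathcal H)$ is the smallest $\eta\in[0,1]$ such that, for all finite $E\subset I$, $w\in P_E$ and $\mu,\nu\in\mathbb R_+^E$, some $J\in\mathcal K_E$ satisfies
$$\mu(J)\ge(1-\eta)\langle\mu,w\rangle\quad\text{and}\quad\nu(J)\ge(1-\eta)\langle\nu,w\rangle .$$

Thus $\eta(\mathcal H)$ is the worst relative loss, for two nonnegative additive criteria, from using a single set in place of a mixture of sets.

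## 3 Stable $\theta$-strong duality under closedness alone

We use the following assumption.

**(D$_n$)** All $f_i$ are nonnegative, and the image of $\bigcup_i\operatorname{epi}f_i^*$ in $(X^*\times\mathbb R)/(\mathcal N\cap-\mathcal N)$ spans a space of dimension at most $n+1$.

The dimension condition holds if $\dim X\le n$, or if all $f_i$ depend on $x$ through the same $n$ continuous linear functionals. In these cases nothing is required of $Z$, $S$ or $G$.

**Proposition 1** *If* (D$_n$) *holds and $0<\theta\le\theta_n(\mathcal H)$, then $\theta\operatorname{co}\mathcal Q\subset\mathcal Q$.*

*Proof.* A point of $\operatorname{co}\mathcal Q$ has the form $y=\sum_k\beta_k\sum_{i\in J_k}a_{ik}+b$. Here the finitely many $\beta_k>0$ sum to one, $J_k\in\mathcal H$, $a_{ik}\in\operatorname{epi}f_i^*$ and $b\in\mathcal N$. Put $E=\bigcup_kJ_k$, $w=\sum_k\beta_k\mathbf 1_{J_k}$ and
$$a_i=w_i^{-1}\sum_{k:\,i\in J_k}\beta_ka_{ik}\in\operatorname{epi}f_i^*.$$
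Then $y=\sum_iw_ia_i+b$. Applying (4) in the quotient space gives $u\in C_E$ with $\theta y\in\sum_iu_ia_i+\mathcal N$.

Since $f_i\ge0$, the convex set $\operatorname{epi}f_i^*$ contains the origin, and so it contains $u_ia_i$. Choosing $J\in\mathcal H$ with $\operatorname{supp}u\subset J$ shows that $\theta y\in\mathcal Q$. □

**Theorem 1 (Characterization of stable $\theta$-strong duality)** *Let $\theta\in(0,1]$, $\emptyset\ne\mathcal V\subset X^*$ and $\mathcal B:=(\theta\operatorname{epi}h^*)\cap(\mathcal V\times\mathbb R)$. The following are equivalent:*

*(i) $\theta$-strong duality holds at every $x^*\in\mathcal V$.*

*(ii) $\mathcal B\subset\mathcal Q$.*

*Under* (H), *they are equivalent to:*

*(iii) $(\theta\,\overline{\operatorname{co}}\,\mathcal Q)\cap(\mathcal V\times\mathbb R)\subset\mathcal Q$.*

*Under* (H) *and* (D$_n$), *with $\theta\le\theta_n(\mathcal H)$, they are also equivalent to:*

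*(iv) $\mathcal Q$ is $w^*$-closed regarding $\mathcal B$.*

*Proof.* [(i)⇔(ii)] We have $(x^*,-r)\in\theta\operatorname{epi}h^*$ if and only if $r\le v_\theta(x^*)$. If $v_\theta(x^*)=-\infty$, neither statement imposes a condition at $x^*$. Otherwise $v_\theta(x^*)$ is finite, and (2) gives the equivalence.

[(ii)⇔(iii)] This follows from (3).

[(ii)⇔(iv)] By (3) and Proposition 1, $\mathcal B\subset\overline{\mathcal Q}$. Hence (iv) reads $\mathcal B=\mathcal B\cap\mathcal Q$. □

If attainment is not required, closedness can often be dropped as well.

**Corollary 1** *Let $X=\mathbb R^n$, assume* (H) *and $f_i\ge0$ for all $i$, and let $0<\theta\le\theta_n(\mathcal H)$. Then $\sup(\mathrm{RD}_{x^*})\ge v_\theta(x^*)$ for all $x^*\in\theta\operatorname{ri}\operatorname{dom}h^*$. If $A$ is bounded, this holds for all $x^*$.*

*Proof.* Let $r<v_\theta(x^*)$. By (3) and [17, Lemma 7.3 and Theorem 6.3],
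$$\theta^{-1}(x^*,-r)\in\operatorname{ri}\operatorname{epi}h^*=\operatorname{ri}\operatorname{co}\mathcal Q.$$
Now apply Proposition 1 and (2). If $A$ is bounded, then $\operatorname{dom}h^*=\mathbb R^n$. □

**Theorem 2 (Optimality of the threshold)** *Let $\theta_n(\mathcal H)<\theta\le1$. There are data on $\mathbb R^n$ satisfying* (H), *with nonnegative polyhedral $f_i$, a cube $A$ and a closed set $\mathcal Q$, such that*
$$\sup(\mathrm{RD}_0)<\theta\inf(\mathrm{RP}_0).$$
*For every $\mathcal H$, the threshold $\theta_n(\mathcal H)$ is the infimum of $\sup(\mathrm{RD}_0)/\inf(\mathrm{RP}_0)$ over all data on $\mathbb R^n$ satisfying* (H), *with $f_i\ge0$, $A$ bounded and $\inf(\mathrm{RP}_0)>0$.*

*Proof.* Choose $E$, $w$ and $(a_i)$ for which (4) fails. Then $\sum_iw_ia_i\ne0$, so after a linear change of coordinates this vector is $(0,1)\in\mathbb R^n\times\mathbb R$. Write $a_i=(g_i,b_i)$. Define $f_i(x)=(\langle g_i,x\rangle+b_i)^+$ for $i\in E$, and $f_i=0$ otherwise. Then $f\ge\sum_iw_if_i\ge1$.

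For $J\in\mathcal K_E$, linear programming duality gives
$$\min_{\mathbb R^n}\sum_{i\in J}f_i=\max\Big\{\sum_{i\in J}u_ib_i:\ u\in[0,1]^J,\ \sum_{i\in J}u_ig_i=0\Big\}.$$
This number is less than $\theta$, since otherwise a multiple of a maximizer would satisfy (4).

Let $A$ be a cube containing a minimizer for each of these finitely many sets $J$. Take $Z=\mathbb R$, $S=\mathbb R_+$ and $G=\delta_A$. Then $\mathcal Q$ is a finite union of polyhedra, so it is closed. By (1), $\sup(\mathrm{RD}_0)<\theta\le\theta\inf(\mathrm{RP}_0)$.

The last assertion now follows from Corollary 1, from (1), and from $\sup(\mathrm{RD}_0)\ge0$, which is seen by taking zero multipliers. □

*Example 1* Let $I$ be infinite and $m>n$. Then
$$\theta_n(\mathcal H_m)=1-n/m,\qquad\eta(\mathcal H_m)=1/m.\tag{5}$$
Here $P_E=\{w\in[0,1]^E:w(E)\le m\}$. The lower bound on $\theta_n$ is the vertex argument of Grinberg and Sevast'yanov [11]. With $\theta=1-n/m$, minimize $u(E)$ over the $u\in[0,1]^E$ that satisfy the equation in (4). An optimal vertex has $u(E)\le m-n$ and at most $n+1$ fractional coordinates. If it has a fractional coordinate, at most $m-n-1$ of its coordinates equal one. In every case its support has at most $m$ elements.

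For the upper bound, let $e_0,\dots,e_n$ be the standard basis and let $t>0$ be small. Take $m$ indices with $a_i=e_0$ and $w_i=1-t$. Take $n$ further indices with vectors $e_1,\dots,e_n$ and weights $tm/n$. If $\theta>0$, the support of $u$ in (4) contains these last $n$ indices, so $\theta(1-t)m\le m-n$.

For $n=1$, using the two coordinates as $\mu$ and $\nu$ gives $\eta\ge1/m$. Finally, $\eta\le1-\theta_1$ for every family, by (4) with $a_i=(\mu_i,\nu_i)$.

*Remark 1* Neither part of (D$_n$) can be omitted. If $\mathcal H$ is not directed, take $J,J'\in\mathcal H$ with $E=J\cup J'\notin\mathcal K$, the weights $w=(\mathbf 1_J+\mathbf 1_{J'})/2$, and linearly independent $a_i$. This shows that $\theta_n(\mathcal H)=0$ for large $n$.

As for the sign, let $J,J'\in\mathcal H$ and $i\in J\setminus J'$. On $X=\mathbb R$, with $G=0$, take $f_i(x)=x$ and all other functions zero. Then $\mathcal Q=\{0,1\}\times\mathbb R_+$ is closed, but $\theta$-strong duality fails at $x^*=\theta/2$ for every $\theta\in(0,1]$.

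## 4 The threshold of an arbitrary family

To obtain (4), we move $w$ through $P_E$ until it is nearly integral, while its image is only rescaled. Progress is measured by the concave function
$$\Psi(w):=\sum_{i\in E}\rho_i(\sqrt{w_i}-w_i),\qquad\rho\in\mathbb R_+^E .$$
Throughout this section, $\varepsilon\in(0,1)$ satisfies $\varepsilon\ge\eta(\mathcal H)$, and $\alpha:=1-\varepsilon$. Note that
$$\Psi(\alpha w)\le\Psi(w)+\varepsilon\langle\rho,w\rangle.\tag{6}$$

**Lemma 1** *Let $v\in P_E$, $J\subset E$, $\sigma\in\mathbb R_+^J$ and $R:=\sum_{i\in J}\sigma_i(1-\alpha v_i)$. Then $\alpha v$ is a convex combination of vectors $\mathbf 1_T$ with $T\in\mathcal K_E$ and $\sigma(J\setminus T)\le2R+\|\sigma\|_\infty$.*

*Proof.* Extend $\sigma$ by zero, and let
$$\mathcal T=\{T\in\mathcal K_E:\sigma(T)\ge\alpha\langle\sigma,v\rangle\}=\{T\in\mathcal K_E:\sigma(J\setminus T)\le R\}.$$
By Definition 2, for each $\nu\in\mathbb R_+^E$ some $T\in\mathcal T$ has $\nu(T)\ge\alpha\langle\nu,v\rangle$. By separation, some $\hat v\in\operatorname{co}\{\mathbf 1_T:T\in\mathcal T\}$ satisfies $\hat v\ge\alpha v$.

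Put $t_i=\alpha v_i/\hat v_i$, with $t_i=1$ if $\hat v_i=0$. Then $\alpha v_i\le t_i\le1$, and $\alpha v$ is a convex combination of the vectors $(t_i\mathbf 1_T(i))_{i\in E}$, $T\in\mathcal T$. Since $\sigma(J\setminus T)\le R$ and $\sum_{i\in J}\sigma_i(1-t_i)\le R$, the vector associated with $T$ lies in the polytope
$$\Big\{u\in[0,1]^E:\ \operatorname{supp}u\subset T,\ \sum_{i\in J}\sigma_i(1-u_i)\le2R\Big\}.$$
A vertex of this polytope has at most one fractional coordinate. Rounding that coordinate up and down writes the vertex as a convex combination of incidence vectors of the required kind. □

**Lemma 2 (Partial rounding)** *Let $\Phi:\mathbb R^E\to\mathbb R^D$ be linear, with $\langle\rho,\cdot\rangle$ among its components. Put $q=D+3$ and $\kappa=1/(1728q^4)$, and assume $\varepsilon\le1/(24q)$. For every $w\in P_E$ there is $w'\in P_E$ such that*
$$\Phi w'=\alpha\Phi w,\qquad\Psi(w')\le(1-\kappa)\Psi(w)+\varepsilon\langle\rho,w\rangle+\|\rho\|_\infty .$$

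*Proof.* Since $\Psi$ is concave, we may replace $w$ by a vertex of $\{z\in P_E:\Phi z=\Phi w\}$ without increasing $\Psi$. Such a vertex lies on a face of $P_E$ of dimension at most $D$. Hence $w=\sum_k\beta_k\mathbf 1_{J_k}$ is a convex combination with at most $q$ terms, all $\beta_k>0$ and $J_k\in\mathcal K_E$.

Discard the indices with $w_i=0$, and put $\sigma_i=\rho_iw_i^{-3/2}$. The Cauchy–Schwarz inequality gives $\sum_{k:\,i\in J_k}\beta_k^2\ge w_i^2/q$, so
$$\sum_k\beta_k^2\sum_{i\in J_k}\sigma_i(1-w_i)\ge\frac1q\sum_i\rho_i\sqrt{w_i}\,(1-w_i)\ge\frac{\Psi(w)}q .$$
Choose $k$ whose term on the left is at least $\Psi(w)/q^2$, and write $J=J_k$ and $\beta=\beta_k$. Note that $\beta\le w_i$ for $i\in J$.

Let $s=1/(24q)$ and $v=(1-s)\mathbf 1_J+sw\in P_E$. For $i\in J$, the number $y_i^0:=1-\alpha v_i$ satisfies $s(1-w_i)\le y_i^0\le2s$. With $R=\sum_{i\in J}\sigma_iy_i^0$, we therefore have
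$$\beta^2R\ge s\Psi(w)/q^2.\tag{7}$$

Suppose first that $R\le\max_{i\in J}\sigma_i$, where an empty maximum is zero. Since $\beta^2\sigma_i\le\rho_i$ on $J$, (7) gives $\kappa\Psi(w)\le\|\rho\|_\infty$. By (6), $w'=\alpha w$ has the required properties.

Suppose now that $R>\max_{i\in J}\sigma_i$. By Lemma 1, $\alpha v$ is a convex combination of vectors $\mathbf 1_T$ with $T\in\mathcal K_E$ and $\sigma(J\setminus T)\le3R$. Carathéodory's theorem in $\mathbb R^{D+2}$ gives a convex combination $z=\sum_{j=1}^q\gamma_j\mathbf 1_{T_j}$ of such vectors with
$$\Phi(z-\alpha v)=0,\qquad\sum_{i}\frac{\rho_i}{\sqrt{w_i}}(z_i-\alpha v_i)=0,\qquad\sum_{i\in J}\sigma_i(z_i-\alpha v_i)=0.\tag{8}$$

We claim that $z$ is far from $\alpha v$. Put $y_i=1-z_i$ and $m_j=\sigma(J\setminus T_j)\le3R$. The last equation in (8) gives $\sum_j\gamma_jm_j=\sum_{i\in J}\sigma_iy_i=R$. As $y_i=\sum_{j:\,i\notin T_j}\gamma_j$, we get
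$$\sum_{i\in J}\sigma_iy_i^2\ge\sum_j\gamma_j^2m_j\ge\frac{R^2}{\sum_jm_j}\ge\frac R{3q}.$$
Also $\sum_{i\in J}\sigma_iy_iy_i^0\le2sR$. Since $z_i-\alpha v_i=y_i^0-y_i$ on $J$,
$$\sum_{i\in J}\sigma_i(z_i-\alpha v_i)^2\ge\frac R{3q}-4sR=\frac R{6q}.\tag{9}$$

Define $w'=\alpha w+\beta(z-\alpha v)$. The vector $w-\beta v=(1-\beta s)w-\beta(1-s)\mathbf 1_J$ is a nonnegative combination of the $\mathbf 1_{J_k}$ with total weight $1-\beta$. Since $0\in P_E$, it follows that $w'=\alpha(w-\beta v)+\beta z\in P_E$. By (8), $\Phi w'=\alpha\Phi w$.

To estimate $\Psi(w')$, use the identity
$$\sqrt{t'}=\sqrt t+\frac{t'-t}{2\sqrt t}-\frac{(t'-t)^2}{2\sqrt t\,(\sqrt t+\sqrt{t'})^2}$$
with $t=\alpha w_i$ and $t'=w_i'$, multiply by $\rho_i$, and sum. The linear terms cancel by (8), and $\langle\rho,w'\rangle=\langle\rho,\alpha w\rangle$. For $i\in J$ we have $t\le w_i$ and $t'\le w_i+\beta\le2w_i$, so the last denominator is at most $12w_i^{3/2}$. Drop the nonpositive quadratic terms with $i\notin J$. Then (9) and (7) give
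$$\Psi(w')\le\Psi(\alpha w)-\frac{\beta^2R}{72q}\le\Psi(\alpha w)-\kappa\Psi(w).$$
Inequality (6) completes the proof. □

**Theorem 3 (Two criteria control every dimension)** *There is an absolute constant $c$ such that, for every family $\mathcal H$ and every $n\ge1$, with $\eta=\eta(\mathcal H)$,*
$$\eta\le1-\theta_n(\mathcal H)\le c\,n^9\,\eta\log(e/\eta).$$
*The right-hand side is read as $0$ when $\eta=0$.*

*Proof.* We saw in Example 1 that $\eta\le1-\theta_1$, and $\theta_n\le\theta_1$. This is the lower bound.

The upper bound is trivial for $\eta=1$, so let $\eta<1$ and take $\varepsilon$ as above. Set $q=(n+1)(n+2)+4$, $\kappa=1/(1728q^4)$, and
$$k=\Big\lceil\kappa^{-1}\log\big((n+2)^{1/2}\varepsilon^{-3/2}\big)\Big\rceil,\qquad\delta=\frac{6(n+1)\varepsilon}\kappa,\qquad\Delta=(k+1)\varepsilon+2\delta .$$
Since $q\le10n^2$, we have $\Delta\le c\,n^9\varepsilon\log(e/\varepsilon)$ for an absolute constant $c$. It suffices to prove $1-\theta_n\le\Delta$, and then to take $\varepsilon=\eta$, or to let $\varepsilon\downarrow0$ if $\eta=0$.

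We may assume $\Delta<1$. Then $\varepsilon\le1/(24q)$, and $\tau:=\alpha^k$ satisfies $\tau\ge1-k\varepsilon\ge2\delta$. Fix $E$, $w$ and $(a_i)$ as in Definition 1, and let $p=\sum_iw_ia_i$. We may assume $p\ne0$.

*Step 1: removing small weights.* By Carathéodory's theorem, we may assume without changing $p$ that $w$ is a convex combination of $\mathbf 1_{J_1},\dots,\mathbf 1_{J_{n+2}}$, where $J_l\in\mathcal K_E$ and $E=\bigcup_lJ_l$. Put
$$\hat w=\alpha w+\frac\varepsilon{n+2}\sum_l\mathbf 1_{J_l}\in P_E,\qquad\hat a_i=\frac{\alpha w_i}{\hat w_i}a_i.$$
Then $\sum_i\hat w_i\hat a_i=\alpha p$, and each $\hat a_i$ lies in $[0,a_i]$. So, at the cost of one factor $\alpha$ in (4), we may assume that $w_i\ge\varepsilon/(n+2)$ for all $i\in E$.

*Step 2: choosing coordinates.* Let $d\le n+1$ be the dimension of the span of the $a_i$. In the symmetric body $W=\sum_iw_i[-a_i,a_i]$, choose $e_1,\dots,e_d$ spanning a parallelepiped of maximal volume (an Auerbach basis), and use them as the coordinate basis. By Cramer's rule, all coordinates of points of $W$ lie in $[-1,1]$. Hence $\sum_iw_i|a_{ij}|\le1$ for each $j$, and $\rho_i:=\|a_i\|_1$ satisfies $\langle\rho,w\rangle\le d$.

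Write $e_j=\sum_is_{ij}w_ia_i$ with $|s_{ij}|\le1$, and define
$$\Phi z=\Big(\sum_iz_ia_i,\ \Big(\sum_iz_is_{ij}a_i\Big)_{j\le d},\ \langle\rho,z\rangle\Big).$$
After adding zero components if necessary, $\Phi$ has $q-3$ components.

*Step 3: splitting indices.* Replace each $i$ by $M$ copies. Give each copy the vector $a_i/M$ and the same numbers $w_i$ and $s_{ij}$. Call a set of copies admissible if the set of their originals belongs to $\mathcal K_E$.

The new family has defect at most $\eta$. Indeed, add the criteria over the copies of each index, replace each set of a mixture by its set of originals, apply Definition 2, and take all copies of the resulting set. The copied $w$ belongs to the new polytope. Averaging over copies maps the new set $C_E$ into the old one and preserves $\sum_iu_ia_i$. Taking $M$ large, we may therefore assume $\|\rho\|_\infty\le\varepsilon$.

*Step 4: iterating.* By Steps 1 and 2, $\Psi(w)\le d\sqrt{(n+2)/\varepsilon}$. Apply Lemma 2 $k$ times, noting that $\langle\rho,\cdot\rangle\le d$ along the iteration. We obtain $\bar w\in P_E$ with $\Phi\bar w=\tau\Phi w$ and
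$$\Psi(\bar w)\le e^{-\kappa k}\,d\sqrt{(n+2)/\varepsilon}+\frac{(d+1)\varepsilon}\kappa\le\frac{3d\varepsilon}\kappa .$$
Write $\bar w$ as a convex combination of vectors $\mathbf 1_J$, $J\in\mathcal K_E$. The corresponding average of $\sum_{i\notin J}\rho_i\bar w_i$ is $\sum_i\rho_i\bar w_i(1-\bar w_i)\le2\Psi(\bar w)$. Hence some $J\in\mathcal K_E$ satisfies
$$\sum_{i\notin J}\rho_i\bar w_i\le\delta.\tag{10}$$

*Step 5: correcting the error.* Let $r=\sum_{i\notin J}\bar w_ia_i$ and $e_j'=\sum_{i\in J}s_{ij}\bar w_ia_i$. From (10) and $\Phi\bar w=\tau\Phi w$, we get $\|r\|_1\le\delta$ and $\|e_j'-\tau e_j\|_1\le\delta$. Thus $\|\sum_jt_je_j'\|_1\ge(\tau-\delta)\|t\|_1$ for all $t\in\mathbb R^d$. So the $e_j'$ form a basis, and $r=\sum_jt_je_j'$ with $\|t\|_1\le\delta/(\tau-\delta)\le1$.

Define
$$u_i=\Big(1-\frac\delta\tau\Big)\bar w_i\Big(1+\sum_jt_js_{ij}\Big)\quad(i\in J),\qquad u_i=0\quad(i\notin J).$$
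Then $u\in C_E$ and $\sum_iu_ia_i=(1-\delta/\tau)\sum_i\bar w_ia_i=(\tau-\delta)p$. Including the factor from Step 1, we conclude that $\theta_n\ge\alpha(\tau-\delta)\ge1-\Delta$. □

Combining Theorems 2 and 3 gives a characterization of the families with asymptotically zero gap.

**Corollary 2 (Asymptotically zero duality gap)** *Let $(\mathcal H^k)$ be a sequence of families. Consider data satisfying* (H), *with $f_i\ge0$, $A$ bounded and $\inf(\mathrm{RP}_0)>0$. The following are equivalent:*

*(i) $\eta(\mathcal H^k)\to0$.*

*(ii) $\sup(\mathrm{RD}_0)/\inf(\mathrm{RP}_0)\to1$, uniformly over such data on $\mathbb R$.*

*(iii) For each $n$, the same limit holds uniformly over such data on $\mathbb R^n$.*

*Remark 2* By the lower bound, the exponent of $\eta$ in Theorem 3 is optimal. By (5), the lower bound is attained for $n=1$, and the upper bound must grow at least linearly in $n$. We do not claim that $n^9$ is optimal, and we do not know whether the logarithm is needed.

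## 5 The duality gap in Banach spaces

By Remark 1, no positive factor $\theta$ works in all dimensions unless $\mathcal H$ is directed. We therefore turn to additive estimates.

Let $X$ be a Banach space with closed unit ball $B_X$. Call the data *normalized* if (H) holds, $\mathcal N$ is $w^*$-closed, $A\subset B_X$, and the $f_i$ are nonnegative and Lipschitz on $X$ with
$$\sum_{i\in J}\big(f_i(0)+\operatorname{Lip}f_i\big)\le1\qquad\text{for all }J\in\mathcal H.$$
Let $\operatorname{gap}(X,\mathcal H)$ be the supremum of $\inf(\mathrm{RP}_{x^*})-\sup(\mathrm{RD}_{x^*})$ over all normalized data and all $x^*\in X^*$.

The space $X$ is *B-convex* if it does not contain the spaces $\ell_1^k$ uniformly. We use three known facts.

**(F1)** [5, Chapter 13] If $X$ is B-convex, then $X^*$, and hence $Y=X^*\times\mathbb R$, has some type $p>1$. In particular, there is $T$ such that $\mathbb E\|\sum_{j\le k}\pm y_j\|\le Tk^{1/p}$ for all $y_j\in B_Y$ and independent uniform signs. If $X$ is not B-convex, then for each $k$ there are $y_1,\dots,y_k\in B_{X^*}$ with $\|\sum_it_iy_i\|\ge\frac12\sum_i|t_i|$ for all $t\in\mathbb R^k$.

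**(F2)** [13] If $X$ is not reflexive, there are sequences $(x_k)\subset B_X$ and $(y_i)\subset B_{X^*}$ with $\langle y_i,x_k\rangle=1/2$ for $i\le k$ and $\langle y_i,x_k\rangle=0$ for $i>k$.

**(F3)** [15] A set $\Sigma$ is *$t$-shattered* by a class of functions if there are levels $b_i$ such that, for each choice of signs $\xi_i$, some function $\varphi$ in the class has $\xi_i(\varphi(i)-b_i)\ge t$ for all $i\in\Sigma$. There are absolute constants $c_1,c_2>0$ with the following property. Let $0<t<1$. If a class of functions bounded by $1$ has no $c_1t$-shattered set with more than $l$ elements, then, for every probability measure, it has an $L_2$ $t$-net of size at most $(2/t)^{c_2l}$.

**Theorem 4 (Spaces in which the defect controls the gap)** *For a Banach space $X$, the following are equivalent:*

*(i) $X$ is reflexive and B-convex.*

*(ii) For each $\gamma>0$ there is $\eta_0>0$ such that $\eta(\mathcal H)\le\eta_0$ implies $\operatorname{gap}(X,\mathcal H)\le\gamma$.*

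*(iii) With $I=\mathbb N$, $\operatorname{gap}(X,\mathcal H_m)<1/4$ for some $m$.*

*Proof.* [(i)⇒(ii)] Fix $\delta>0$, normalized data, $x^*$, and $r<\inf(\mathrm{RP}_{x^*})$. Norm $Y$ by $\|(g,b)\|=\|g\|+|b|$. For $a=(g,b)\in Y$, write $a(x)=\langle g,x\rangle-b$, so that $|a(x)|\le\|a\|$ on $A$.

The weakly compact sets $\{x\in A:\sum_{i\in J}f_i(x)-\langle x^*,x\rangle\le r\}$, $J\in\mathcal H$, have empty intersection. So do finitely many of them. The minimax theorem then gives a finite $E$ and $w\in P_E$ with $\min_A(\sum_iw_if_i-x^*)\ge r$. At a minimizer $\bar x$, the subdifferential sum rule gives $g_i\in\partial f_i(\bar x)$ such that the points $a_i=(g_i,f_i^*(g_i))$ satisfy
$$\sum_iw_ia_i(x)-\langle x^*,x\rangle\ge r\qquad(x\in A).\tag{11}$$
Since $\|g_i\|\le\operatorname{Lip}f_i$ and $-\operatorname{Lip}f_i\le a_i(0)\le f_i(0)$, we have $\sum_{i\in J}\|a_i\|\le2$ for all $J\in\mathcal K_E$.

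We next use Maurey's sampling argument [16]. Let $w'$ be the average of $k$ independent random vectors $\mathbf 1_J$, $J\in\mathcal K_E$, each with mean $w$. By symmetrization and (F1),
$$\mathbb E\Big\|\sum_i(w_i'-w_i)a_i\Big\|\le4Tk^{1/p-1}.$$
So, for some $k$ depending only on $\delta$ and $X$, there is an outcome $w'$ for which this norm is at most $\delta$. Its support $E'$ satisfies $\sum_{i\in E'}\|a_i\|\le2k$.

Consider the functions $i\mapsto a_i(x)/\|a_i\|$, $x\in A$, on $\{i\in E':a_i\ne0\}$. Suppose that $l$ indices are $t$-shattered. Comparing the points that realize opposite sign patterns gives $\big\|\sum\xi_ia_i/\|a_i\|\big\|\ge tl$ for all signs $\xi$. Hence $tl\le Tl^{1/p}$, which bounds $l$ in terms of $t$ and $X$.

Apply (F3) with the probability proportional to $\|a_i\|$. We get points $x_0,\dots,x_n\in A$, with $n$ depending only on $\delta$ and $X$, such that
$$\min_j\sum_{i\in E'}|a_i(x)-a_i(x_j)|\le\delta\qquad(x\in A).$$

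Now use (4) with $\theta=\theta_n(\mathcal H)$, the weights $w'$, and the vectors $(a_i(x_j))_{j=0}^n$. The resulting $u\in C_{E'}$ satisfies $|\sum_i(u_i-\theta w_i')a_i(x)|\le\delta$ on $A$. Also $\|\sum_iw_i'a_i\|\le2$. With (11), this gives
$$\sum_iu_ia_i(x)-\langle x^*,x\rangle\ge r':=r-2\delta-2(1-\theta)\qquad(x\in A).$$
Equivalently, $(x^*,-r')-\sum_iu_ia_i\in\operatorname{epi}\delta_A^*=\mathcal N$. As $u_ia_i\in\operatorname{epi}f_i^*$, we get $(x^*,-r')\in\mathcal Q$. By (2),
$$\operatorname{gap}(X,\mathcal H)\le2\delta+2(1-\theta_n(\mathcal H)).$$
Since $n$ does not depend on $\mathcal H$, Theorem 3 yields (ii).

[(ii)⇒(iii)] This follows from (5).

[(iii)⇒(i)] Assume that (i) fails, and fix $m$. In both cases below take $S=\mathbb R_+$ and $G=\delta_A$, so that $\mathcal N=\operatorname{epi}\delta_A^*$.

Suppose that $X$ is not reflexive. With the sequences of (F2), let $A=\overline{\operatorname{co}}\{x_k:k\in\mathbb N\}$ and $f_i=(\frac12-y_i)^+/(2m)$. These data are normalized. For $x\in A$ we have $\langle y_i,x\rangle\to0$, so $f(x)\ge1/4$. On the other hand, each finite sum of the $f_i$ vanishes at $x_k$ for large $k$. By (1), the gap at $x^*=0$ is at least $1/4$.

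Suppose that $X$ is not B-convex, and take $y_1,\dots,y_{2m}$ from (F1). Let $A=B_X$, $f_i=(1+y_i)^+/(2m)$ for $i\le2m$, and $f_i=0$ otherwise. These data are normalized. For $x^*=\frac1{4m}\sum_iy_i$, we have $f\ge\frac12\sum_if_i=\frac12+x^*$ on $A$, so $\inf(\mathrm{RP}_{x^*})\ge1/2$. For each $J\in\mathcal H_m$ there are signs such that
$$\inf_A\Big(\sum_{i\in J}f_i-x^*\Big)\le\frac12-\frac1{4m}\Big\|\sum_{i\le2m}\pm y_i\Big\|\le\frac14 .$$
By (1), the gap is again at least $1/4$. □

## 6 A special case: intersections of two matroids

The defect is easier to estimate than the threshold, because Definition 2 needs to be checked only on the edges of $P_E$. Indeed, $\langle\nu,\cdot\rangle$ attains its maximum over $\{z\in P_E:\langle\mu,z\rangle=\langle\mu,w\rangle\}$ at a vertex of this section, which lies on an edge or at a vertex of $P_E$.

We illustrate this with the patching technique of [3, 10]. We use the following standard facts [18, Chapters 40 and 41].

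- A matroid polytope is described by nonnegativity and the rank inequalities.
- Its adjacent vertices differ by one element or by one exchange.
- The polytope of common independent sets of two matroids is the intersection of their polytopes.

We also use [10, Lemma 7]. If $\varphi$ is a step function from a circle to $\mathbb R^2$ and $t\in[0,1]$, then the integral of $\varphi$ over some arc equals $t$ times its integral over the whole circle.

**Proposition 2** *Let $m\ge2$. Suppose that each $\mathcal K_E$ is the family of common independent sets of two matroids on $E$, in both of which all sets with at most $m$ elements are independent. Then $\eta(\mathcal H)\le10/(m+4)$.*

*Proof.* First, a single such matroid has defect at most $1/m$. Let $w$ lie on an edge $[\mathbf 1_J,\mathbf 1_{J'}]$ of its polytope. If $J\cup J'$ is independent, take that set. Otherwise $J\cup J'$ contains a unique circuit $T$, with $|T|-1\ge m$ and $w(T)\le|T|-1$. By Example 1, some proper subset of $T$ retains the fraction $1-1/m$ of both $\sum_{i\in T}\mu_iw_i$ and $\sum_{i\in T}\nu_iw_i$. Add $(J\cup J')\setminus T$ to this subset.

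Now consider two matroids. Let $w=(1-t)\mathbf 1_J+t\mathbf 1_{J'}$, with $0<t<1$, lie on an edge of $P_E$. We may assume $E=J\cup J'$. Put $F=J\triangle J'$.

For each matroid, the sets whose rank inequality is tight at $w$ form a lattice. Take a maximal chain in this lattice, and call its successive differences *blocks*. Every tight set is a union of blocks. In particular, each element of $J\cap J'$ is a block, and the other blocks lie in $F$.

Regard each $i\in F$ as an arrow from its block in the first matroid to its block in the second. An extra node $o$ replaces any missing block. The direction space of the edge is the circulation space of this graph. It is spanned by $\mathbf 1_{J'}-\mathbf 1_J$, whose support is all of $F$, so $F$ forms a single cycle. Consequently, each block in $F$ consists of two consecutive elements of the cycle, one from $J$ and one from $J'$. At most two elements are incident with $o$.

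Any subset of $E$ that avoids the elements incident with $o$, and contains no two-element block, is independent in both matroids. Indeed, $J$ and $J'$ are tight on the chains. Hence the subset meets each block in an independent set of the corresponding minor.

Arrange the elements of $F$ in cyclic order as unit intervals on a circle. For an arc, let $\ell_i$ be the length of its intersection with the interval of $i$. Put $u_i=(1-\ell_i)\mathbf 1_J(i)+\ell_i\mathbf 1_{J'}(i)$ on $F$, and $u_i=1$ on $J\cap J'$. By the lemma quoted above, some arc gives $\langle\mu,u\rangle=\langle\mu,w\rangle$ and $\langle\nu,u\rangle=\langle\nu,w\rangle$.

Let $U=\operatorname{supp}u$. For each endpoint of the arc, delete one element whose interval contains it, and also delete the elements incident with $o$. No two-element block remains. Thus $U$ becomes independent in both matroids after at most four deletions.

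In either matroid, a dependent subset of $U$ therefore has some rank $r\ge m$ and at most $r+4$ elements. So $\frac m{m+4}\mathbf 1_{U'}$ lies in both matroid polytopes for every $U'\subset U$. Apply the single-matroid bound to $U$ in the first matroid, and then to the resulting subset in the second. We obtain a common independent set that retains the fraction
$$\Big(\frac{m-1}{m+4}\Big)^2\ge1-\frac{10}{m+4}$$
of both $\mu(U)\ge\langle\mu,w\rangle$ and $\nu(U)\ge\langle\nu,w\rangle$. □

Theorems 2 and 3 now give the following estimate, which needs no constraint qualification.

**Corollary 3** *There is an absolute constant $c'$ with the following property. Let $\mathcal H$ be as in Proposition 2, and let $X=\mathbb R^n$. Assume* (H), *$f_i\ge0$ for all $i$, and $A$ bounded. Then*
$$\Big(1-c'\,n^9\,\frac{\log m}m\Big)\inf(\mathrm{RP}_0)\le\sup(\mathrm{RD}_0)\le\inf(\mathrm{RP}_0).$$
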